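# Degree evolution of polynomial retrieval from a weak cue in multi-state networks with Gaussian crosstalk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The retrieval of a finite-state pattern from pair couplings with Gaussian crosstalk and a cue of strength $\varepsilon$ is studied for arbitrary polynomial decoders. For every fixed degree, the optimal mean-square error in the limit of infinitely many neurons is obtained exactly from a finite recursion. The limit $\varepsilon\to0$ is taken afterwards. For every such model and almost every load, the performance is then a staircase whose heights are fixed points of the message-passing dynamics. The $k$-th is reached at a degree of order $[\ln(1/\varepsilon)]^k$, with matching upper and lower bounds, although the dynamics approaches the last one in a time $O(\ln(1/\varepsilon))$. The largest exponent for $q$-state patterns is exactly $q-1$. For Blume-Emery-Griffiths couplings with two separate loads, retrieval driven by the fluctuation overlap has exponent two.

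## I. Introduction

A multi-state pattern need not be retrieved all at once. In the extremely diluted [1] Blume-Emery-Griffiths (BEG) network [2], Bollé, Dominguez, Erichsen, Korutcheva and Theumann [3] found that a very weak cue may first lead to a saddle point, where the active sites are recognized but their signs are not. After a long plateau, the fluctuation overlap drives the network to retrieval. This raises the question of whether such saddle points belong only to a particular dynamics, or whether they constrain other ways of reading the couplings as well.

A standard measure of the complexity of a decoder is its degree as a polynomial in the data [4,5]. Montanari and Wein [6] proved, for rank-one signals of nonzero mean, that polynomials of large constant degree have the same limiting error as approximate message passing. The lower bound was extended to degrees growing with the system size by Li [7] and by Fu, Jones, Sohn and Wein [8], and the spectral threshold was obtained by Sohn and Wein [9]. These results identify the ultimate performance of polynomials. To our knowledge, neither the exact performance at a given degree nor the degree needed to pass a general sequence of saddle points has been determined.

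The purpose of this paper is to solve both problems for all finite-state patterns and pair couplings with Gaussian crosstalk. Theorem 1 gives an exact evolution equation in which the degree takes the place of time. Theorem 2 describes its solution for a vanishing cue, at almost every load. It shows that a canonical sequence of fixed points governs all polynomial decoders. Leaving each of them *adds* at most a multiple of $\ln(1/\varepsilon)$ to the retrieval time, but *multiplies* the necessary degree by a factor of that order.

The thermodynamic limit is always taken first. Unlike Refs. [7–9], we do not treat degrees that grow at a prescribed rate with the number of neurons.

The reduction to tree diagrams follows Ref. [6], and their Gaussian limit follows the method of Refs. [10,11]. We prove the versions needed here. Hierarchies of directions that become accessible one after another are known in the learning of multi-index models [12,13], and our sequence of fixed points is an analogue of the one in Ref. [13]. Failures of low-degree polynomials to match efficient algorithms are known for other problems [14–16].

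We define the model in Sec. II. Section III contains the evolution equations and the construction of the fixed points. In Sec. IV we prove the staircase law and apply it to the BEG network, and we conclude in Sec. V.

## II. The Model

The pattern consists of independent states $\xi_1,\dots,\xi_N$, drawn from a strictly positive distribution $\pi$ on a set $\Omega$ of $q$ elements. There are finitely many types $\nu$ of symmetric couplings,
$$
Y^\nu_{ij}=\frac{T_\nu(\xi_i,\xi_j)}{\sqrt{\alpha N}}+W^\nu_{ij},\qquad i<j. \tag{1}
$$
The $T_\nu$ are arbitrary real symmetric kernels, the $W^\nu_{ij}$ are independent standard Gaussians, and $\alpha>0$ is the load. In the language of diluted Hebbian networks, Eq. (1) keeps the condensed pattern and replaces the dilution and the other patterns by Gaussian noise. We take it as the definition of the model. In statistics it is a finite-rank spiked Wigner model.

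Let $H=L^2(\Omega,\pi)$, let $H^\circ$ be its mean-zero subspace, and let $P_V$ be the orthogonal projection on a subspace $V$. We write $P_{\mathbf 1}$ for the projection on the constants. Symmetric operators on $H$ are identified with their kernels relative to $\pi$ and are ordered as quadratic forms. An operator is *supported on* $V$ if its range lies in $V$.

The entrywise product of two kernels is denoted by $\circ$. If $\delta=\sum_b\chi_b\otimes\chi_b$, then
$$
\langle g,(M\circ\delta)g\rangle=\sum_b\langle g\chi_b,M(g\chi_b)\rangle . \tag{2}
$$
In particular, on nonnegative operators this product is monotone in each factor.

A *channel of strength* $\gamma\ge0$ is an observation $Z=\varphi(\xi)+G$, where $G$ is a standard Gaussian vector and $\sum_b\varphi_b\otimes\varphi_b=\gamma$. The strength determines the channel up to a rotation and pure-noise coordinates. The *cue* consists of one channel $\zeta_i$ of strength $\varepsilon I$ at each site, with independent noises.

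The performance of degree $D$ is described by an overlap matrix $M_N(D)$, defined by
$$
\min_{\deg f\le D}\mathbb E\,[g(\xi_1)-f(Y,\zeta)]^2=\langle g,g\rangle-\langle g,M_N(D)g\rangle,\qquad g\in H. \tag{3}
$$
The minimum runs over all polynomials in all the couplings and cues. Every overlap matrix below fixes the constant function.

For the BEG network, $\Omega=\{0,\pm1\}$ and $\pi(\pm1)=a/2$, with activity $0<a<1$. The functions
$$
1,\qquad x=\frac{\xi}{\sqrt a},\qquad y=\frac{\xi^2-a}{\sqrt{a(1-a)}}
$$
form an orthonormal basis of $H$, and the couplings are
$$
J_{ij}=\frac{x_ix_j}{\sqrt{\alpha_JN}}+W_{ij},\qquad K_{ij}=\frac{y_iy_j}{\sqrt{\alpha_KN}}+W'_{ij}. \tag{4}
$$
We allow different loads, as would result from different connectivities for the two kinds of synapses. The retrieval and fluctuation overlaps are $m=\langle x,Mx\rangle$ and $l=\langle y,My\rangle$.

## III. Macrodynamics

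For a channel $Z$ of strength $\gamma$, define $\Psi(\gamma)$ by
$$
\langle g,\Psi(\gamma)g\rangle=\mathbb E\big[\mathbb E(g(\xi)\mid Z)^2\big].
$$
This map is monotone and has bounded derivatives of every order on the cone $\gamma\ge0$. For the latter, note that the posterior is a smooth function, with bounded derivatives, of log-likelihoods that are conditionally Gaussian with mean and covariance linear in $\gamma$. Adding a weak channel gives the usual formula [17]
$$
\langle g,\Psi'(\gamma)[\delta]\,g\rangle=\sum_b\mathbb E\,\mathrm{Cov}(g,\chi_b\mid Z)^2,\qquad \delta=\sum_b\chi_b\otimes\chi_b. \tag{5}
$$

Put $\mathcal T(M)=\alpha^{-1}\sum_\nu T_\nu MT_\nu$ and $\Phi(M)=\Psi(\mathcal T(M))$. The *time evolution* is
$$
M_0=P_{\mathbf 1},\qquad M_{t+1}=\Psi\big(\varepsilon I+\mathcal T(M_t)\big). \tag{6}
$$
It is the state evolution of Bayesian message passing [17,18]. It is the counterpart of the macrodynamics of Ref. [3] for neurons that output posterior means. Our proofs use Eq. (6) only as a recursion.

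A *profile* is a sequence $0=\gamma(0)\le\gamma(1)\le\cdots$. Take conditionally independent channels $Z_j$ of strengths $\gamma(j)-\gamma(j-1)$, and give each coordinate of $Z_j$ the weight $j$. The weight of a monomial is the sum of the weights of its factors.

Define $\langle g,F_D[\gamma]g\rangle$ as the squared norm of the projection of $g(\xi)$ on the polynomials of weight at most $D$. Its evaluation requires only the inversion of a finite matrix of Gaussian moments.

**Theorem 1 (degree evolution).** *For every model (1), every $\varepsilon\ge0$ and every fixed $D$, the limit $M(D)=\lim_{N\to\infty}M_N(D)$ exists. It is given by*
$$
M(0)=P_{\mathbf 1},\qquad M(D)=F_D[\gamma],\qquad \gamma(j)=\varepsilon I+\mathcal T\big(M(j-1)\big)\quad(j\ge1). \tag{7}
$$

*Proof.* **Generators.** The optimal polynomial is invariant under permutations that fix site 1. Such polynomials are spanned by diagram sums. A diagram $\beta$ is a rooted loopless multigraph, with edge types $\nu$ and a cue multi-index at each vertex. Each of its $v$ non-root vertices has an edge or a nonzero multi-index. Put
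$$
X_\beta=N^{-v/2}\sum\ \prod\mathrm{He}(Y^\nu_{ij})\prod\mathrm{He}(\zeta_i).
$$
The sum is over injective labelings with the root labeled 1. The orders of the Hermite polynomials are the edge multiplicities and the multi-indices, and their total is $\deg\beta$.

Call $\beta$ *primitive* if its non-root vertices form a nonempty connected graph and the root carries no cue. There are three kinds:

- *floating* diagrams, with no edge at the root;
- *trees*;
- diagrams attached to the root and containing a cycle, where parallel edges count as a cycle.

We subtract the means of the floating sums.

A product of diagram sums is the sum for their union at the root, plus multiples of diagrams with fewer vertices and no larger degree. By induction on $v$, the invariant polynomials of degree at most $D$ are therefore exactly the polynomials of weight at most $D$ in $\zeta_1$ and the primitive $X_\beta$. Here $\zeta_1$ has weight 1 and $X_\beta$ has weight $\deg\beta$.

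**Gaussian limit.** Expand a primitive sum using
$$
\mathrm{He}_m(W+w)=\sum_r\binom mr w^r\,\mathrm{He}_{m-r}(W).
$$
Every edge becomes a signal edge or a noise edge. Diagonalizing $T_\nu$ turns each signal edge into a finite sum of products of site functions. At each non-root vertex with no noise edge, split the resulting function of $(\xi_i,\zeta_i)$ into its mean and a centered part.

A term with $s$ signal edges and $z$ averaged vertices has a coefficient of order $N^{(z-s)/2}$. This coefficient multiplies a normalized sum $\tilde X$ over the remaining vertices. In a product of such sums, a labeling has nonzero expectation only if every non-root label occurs at least twice. Hence all moments of the $\tilde X$ are bounded.

Let $h$ be the number of components of the remaining noise graph, counting that of the root unless $\beta$ is floating. Connectedness gives
$$
s\ge z+h-1.
$$
The terms with $h=0$ form the mean of a floating sum and have been removed. Any other term survives as $N\to\infty$ only if $h=1$ and $s=z$. The signal edges then form trees hanging from the remaining component. There are two possibilities:

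- The component is the bare root. Then $\beta$ is a tree and the term is a function of $\xi_1$.
- The component is primitive, of the same kind as $\beta$, and the term does not involve $(\xi_1,\zeta_1)$.

In a joint moment of terms of the second type, only labelings that use each non-root label exactly twice contribute to the limit. Two factors sharing a label must share all noise edges at that label. By connectedness they share their entire graphs. This gives Wick's formula, with zero covariance between different kinds.

Thus, jointly and with all moments,
$$
X_\beta\longrightarrow\mu_\beta(\xi_1)+G_\beta,
$$
where $(G_\beta)$ is a centered Gaussian vector independent of $(\xi_1,\zeta_1)$. For non-trees, $\mu_\beta=0$ and the $G_\beta$ are independent of the tree variables.

The vector $(G_\beta)$ is nondegenerate. Indeed, condition on the pattern and consider a nonzero linear combination of the $X_\beta$. Its highest Wiener chaos consists of its diagrams of highest degree, evaluated on pure noise. These are orthogonal and have norms bounded away from zero.

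The Gram matrix of the finitely many monomials of weight at most $D$ therefore has an invertible limit. Consequently $M_N(D)$ converges to the corresponding projection form in the Gaussian limit. The non-tree variables can be averaged out there. So $M(D)$ is the projection form of $\mathcal V_D$, the space of polynomials of weight at most $D$ in the cue and the limiting tree variables.

**Recursion.** Apply the same expansion to a rooted tree with several branches. Injectivity forbids pairings between its own branches. Its limit is therefore a Hermite polynomial of the cue times the Wick product of its branch variables. By triangularity, the limits of all rooted trees of degree at most $j$ span $\mathcal V_j$.

A primitive tree sum of degree at most $j+1$ has the form $N^{-1/2}\sum_iY^\nu_{1i}f_i$. Here $f_i$ is a tree sum of degree at most $j$, rooted at $i$ and avoiding site 1. The limits form a conditionally Gaussian field $X^\nu(f)$, linear in $f\in\mathcal V_j$. Its conditional mean and covariance are
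$$
\alpha^{-1/2}(T_\nu\bar f)(\xi_1)\qquad\text{and}\qquad\delta_{\nu\nu'}\,\mathbb E[ff'],
$$
where $\bar f=\mathbb E(f\mid\xi)$.

Choose an orthonormal basis $(f_b)$ adapted to $\mathcal V_0\subset\mathcal V_1\subset\cdots$. The variables $X^\nu(f_b)$ have independent standard noises, and $\sum_{f_b\in\mathcal V_j}\bar f_b\otimes\bar f_b=M(j)$. Together with the cue, those of weight at most $j+1$ thus form a channel of strength $\varepsilon I+\mathcal T(M(j))$. This proves Eq. (7). ∎

Let $\Psi_d$ be defined like $\Psi$, but with projection on polynomials of degree at most $d$ in $Z$. Put $\Phi_d(M)=\Psi_d(\mathcal T(M))$ and $\Psi_\infty=\Psi$. The maps $\Psi_d$ are continuous, and polynomials are dense in $L^2$ of a finite Gaussian mixture. By Dini's theorem, $\Psi_d\uparrow\Psi$ uniformly on compact sets.

**Lemma 1.** *(a) If two profiles satisfy $\gamma(j)\le\gamma'(j)$ for $j\le D$, then $F_D[\gamma]\le F_D[\gamma']$.*

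*(b) Let $U\subset H$ be an algebra containing the constants. Let $Z,Z'$ be conditionally independent channels whose strengths $\gamma,\delta$ are supported on $U,U^\perp$, respectively. The projection form of the space of functions $f_0(Z)+Z'\cdot f_1(Z)$, with $\deg f_0,\deg f_1\le d\le\infty$, is at least*
$$
\Psi_d(\gamma)+\frac{\Psi_d(\gamma)\circ\delta}{1+|\delta|},\qquad|\delta|=\max_\omega\delta(\omega,\omega).
$$

*Proof.* (a) Regard the signal of $Z_j$ as the linear map $\varphi_j:g\mapsto(\langle\varphi_{j,b},g\rangle)_b$, and likewise for $Z'_j$. We construct a block lower-triangular contraction $\Theta$ with $\Theta\varphi'=\varphi$. This is a finite-dimensional case of interpolation in nest algebras [19].

Let $\Theta_-$ consist of the first $j-1$ block rows, extended by zero on the $j$-th block. Put $\Delta=(1-\Theta_-^*\Theta_-)^{1/2}$. Then
$$
\|\Delta\varphi'_{\le j}g\|^2=\langle g,(\gamma'(j)-\gamma(j-1))g\rangle\ge\|\varphi_jg\|^2 .
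$$
Hence some contraction $\Gamma$ satisfies $\Gamma\Delta\varphi'_{\le j}=\varphi_j$. Take $\Gamma\Delta$ as the next row.

We can now realize $Z$ as $\Theta Z'+(1-\Theta\Theta^*)^{1/2}G$, with fresh noise $G$. Averaging a polynomial in $Z$ over $G$ gives a polynomial in $Z'$ with no larger weight or norm, and with the same correlation with $g(\xi)$.

(b) Write $Z'=\chi(\xi)+G'$. Since $\mathbb E(\chi\mid Z)=0$, the two summands lie in orthogonal spaces. Moreover,
$$
\|Z'\cdot f_1\|^2\le(1+|\delta|)\|f_1\|^2,\qquad\mathbb E[g\,Z'\cdot f_1]=\sum_b\mathbb E[g\chi_bf_{1,b}].
$$
Optimize over $f_1$ and use Eq. (2). ∎

In particular,
$$
M(D)\le M_D,\qquad M\big(d(D+1)\big)\ge\Psi_d\big(\varepsilon I+\mathcal T(M(D))\big)\ge\Phi_d(M(D)). \tag{8}
$$
Hence $\lim_DM(D)=\lim_tM_t$. This is the equivalence of Ref. [6] for every model (1).

We turn to the fixed points. Let $M=\Phi(M)$, let $Z=\varphi(\xi)+G$ have strength $\mathcal T(M)$, and let $U$ be the algebra of functions of $\varphi(\xi)$. If $p_Z$ is the posterior density with respect to $\pi$, then $M=\mathbb E\,p_Z\otimes p_Z$.

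The $p_Z$ span $U$, because distinct exponentials are linearly independent. Thus $U$ is the range of $M$. The range $\sum_\nu T_\nu U$ of $\mathcal T(M)$ lies in $U$. It follows that $U$ and $U^\perp$ are invariant under every $T_\nu$ and under multiplication by $U$.

By Eq. (5), the derivative $\Phi'(M)$ preserves the operators supported on $U^\circ=U\cap H^\circ$. On operators supported on $U^\perp$ it equals
$$
\mathcal L_M(\delta)=M\circ\mathcal T(\delta)=\mathbb E\,[\,p_Z\,\mathcal T(\delta)\,p_Z\,], \tag{9}
$$
where $p_Z$ acts by multiplication.

A *mode* of $M$ is a minimal nonzero subspace of $U^\perp$ invariant under the $T_\nu$ and under multiplication by $U$. These operators are self-adjoint, so every invariant subspace of $U^\perp$ is an orthogonal sum of modes. The *rate* of a mode is the spectral radius of $\mathcal L_M$ on the operators supported on it. Let $V(M)$ be the sum of the modes of rate greater than one.

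**Lemma 2.** *If $V(M)\ne0$, there is a least fixed point $M^+$ among those that dominate $M+uP_{V(M)}$ for some $u>0$.*

*Proof.* On a mode of rate greater than one, the Perron-Frobenius theorem for cones gives a nonzero nonnegative eigenoperator with that rate as eigenvalue. By Eq. (9), its range $E$ is the span of $U\cdot\sum_\nu T_\nu E$. So $E$ is invariant and is the whole mode. Adding finitely many such eigenoperators gives
$$
A\ge0,\qquad\operatorname{range}A=V(M),\qquad\mathcal L_M(A)\ge\rho A,\qquad\rho>1. \tag{10}
$$
Choose $u_0>0$ with $\lambda=\rho/(1+u_0|\mathcal T(A)|)>1$. Lemma 1(b) gives
$$
\Phi(M+uA)\ge M+\lambda uA,\qquad0\le u\le u_0. \tag{11}
$$
Hence $\Phi^t(M+u_0A)$ increases to a fixed point $M^+$. Iterating Eq. (11) also shows that
$$
\Phi(M')\le M'\ \text{ and }\ M'\ge M+uA\text{ for some }u>0\quad\Longrightarrow\quad M'\ge M^+. \tag{12}
$$
This proves minimality. ∎

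We define the *plateaus* by
$$
M^{(0)}=\lim_t\Phi^t(P_{\mathbf 1}),\qquad M^{(k+1)}=(M^{(k)})^+,
$$
with $M^+=M$ if $V(M)=0$. In words, each plateau is obtained by perturbing the preceding one along all its unstable modes and running the dynamics without a cue.

The ranges $U_k$ of the plateaus increase strictly until the sequence becomes constant. This happens at an index $k_*\le q-1$.

Call the load *regular* if the following hold for every $k$:

- **(R1)** No mode of $M^{(k)}$ has rate exactly one.
- **(R2)** There are $\theta<1$ and an operator $B_k$, supported and positive definite on $U_k^\circ$, with $\Phi'(M^{(k)})[B_k]\le\theta B_k$.

Condition (R2) is linear stability within the features already retrieved. It is vacuous when $U_k^\circ=0$.

**Lemma 3.** *For any $\pi$ and any kernels $T_\nu$, Lebesgue-almost every $\alpha>0$ is regular.*

*Proof.* We first show that each $M^{(k)}$ is nonincreasing in $\alpha$. This is clear for $k=0$. Assume it for $k$, take $\alpha'<\alpha$, and put $M=M^{(k)}(\alpha)$ and $M'=M^{(k+1)}(\alpha')\ge M$. We may assume $V(M)\ne0$. Let $A$ be as in Eq. (10), and let $P$ project on the kernel of $M'$.

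That kernel is a sum of modes of $M^{(k)}(\alpha')$ with rates at most one. By the monotonicity of Eq. (9), $\mathcal L_M^t(P)$ at load $\alpha$ cannot grow exponentially. On the other hand, $P$ commutes with the $T_\nu$ and with multiplication by the range of $M$. Hence $\mathcal L_M(PAP)\ge\rho\,PAP$, which forces $PAP=0$.

Thus $M'\ge cA$ for some $c>0$, and $(\alpha/\alpha')M'\ge M+uA$ for small $u$. With $\Phi$ taken at load $\alpha$,
$$
M'=\Phi\big((\alpha/\alpha')M'\big)\ge M+uA,\qquad\Phi(M')\le M'.
$$
Equation (12) completes the induction.

Each $U_k$ is consequently constant on each of finitely many intervals of loads. On such an interval there are finitely many isomorphism types of modes, and isomorphic modes have equal rates. The product of $\alpha$ and a rate is nonincreasing in $\alpha$. So (R1) fails at only finitely many loads.

By monotonicity, $M^{(k)}$ is differentiable at almost every interior point of these intervals. At such a point put $B_k=-\alpha\,dM^{(k)}/d\alpha\ge0$ and $\gamma=\mathcal T(M^{(k)})$. Differentiating the fixed-point equation gives
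$$
B_k=\Phi'(M^{(k)})[B_k]+\Psi'(\gamma)[\gamma].
$$
The last term is positive definite on $U_k^\circ$. Indeed, $\mathrm{Cov}(g,\varphi\mid Z=z)$ is the gradient of $\mathbb E(g\mid Z=z)$. If it vanishes for $g\in U_k^\circ$, then $M^{(k)}g=0$, and so $g=0$. This proves (R2). ∎

## IV. Results

Put $n=\ln(1/\varepsilon)$. The constants below may depend on the model and the load, but not on $\varepsilon$, $D$ or $t$.

**Theorem 2 (staircase law).** *Fix a model (1) with a regular load, an integer $k\ge0$ and $\eta>0$. There are $c>0$, independent of $\eta$, and $C<\infty$ such that for all sufficiently small $\varepsilon>0$:*

1. *$M(D)\le M^{(k)}+\varepsilon^cI$ for $D\le c\,n^{k+1}$.*
2. *$M(D)\ge M^{(k)}-\eta I$ for $D\ge Cn^k$.*
3. *$M_t\ge M^{(k_*)}-\eta I$ for $t\ge Cn$, while $M(D)\le M_D\le M^{(k_*)}+C\varepsilon I$ for all $D$.*

*In particular, for every non-integer $\kappa>0$,*
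$$
\lim_{\varepsilon\to0}\ \lim_{N\to\infty}M_N\big(\lfloor n^\kappa\rfloor\big)=M^{(\lfloor\kappa\rfloor)}. \tag{13}
$$

The mechanism is as follows. A feature missing at plateau $k$ cannot be amplified with the information of plateau $k-1$ alone. Each amplification by a fixed factor must therefore multiply by a polynomial that has already passed that plateau. This costs a degree of order $n^k$, and of order $n$ amplifications are needed.

*Proof of 1.* We use induction on $k$. By monotonicity and Lipschitz continuity, $M_t\le M^{(0)}+C^t\varepsilon I$. Together with Eq. (8), this settles $k=0$.

Let $k\ge1$, and suppose the assertion holds for $k-1$ with a constant $c_0\le1$. The space $U_k^\perp$ is a sum of modes of $M^{(k-1)}$ and is orthogonal to $V(M^{(k-1)})$. By (R1), all these modes have rates less than one.

Take $\theta<1$ larger than these rates and large enough for (R2). Summing $\sum_t\theta^{-t}\mathcal L^t_{M^{(k-1)}}(P_V)$ over an orthogonal decomposition into modes $V$ gives an operator $B'$, supported and positive definite on $U_k^\perp$, with
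$$
M^{(k-1)}\circ\mathcal T(B')\le\theta B'. \tag{14}
$$
Then $B=B_k+B'$ is positive definite on $H^\circ$.

Set $L=\lfloor c_0n^k/2\rfloor$ and $u_r=\Lambda^r\varepsilon^{c_0}$, where $\Lambda$ is a large constant. We claim that
$$
M(D)\le M^{(k)}+u_rB\qquad\text{for }D\le rL,\quad r\ge2,\quad u_r\le\varepsilon^{c_0/2}. \tag{15}
$$
Both overlap matrices fix the constants, so it suffices to test on unit vectors $g\in H^\circ$. The case $r=2$ follows from the hypothesis for $k-1$.

Let $r\ge3$ and $(r-1)L<D\le rL$, and assume Eq. (15) for smaller degrees. Write $u=u_r$ and
$$
\bar\gamma=\mathcal T(M^{(k)})+\varepsilon I+(u/\Lambda)\mathcal T(B).
$$
Up to weight $D$, the profile (7) is dominated by the profile that equals

- $\gamma(j)$ for $j<L$,
- $\bar\gamma$ for $L\le j\le D-L$,
- $\bar\gamma+u\mathcal T(B)$ for $j>D-L$.

For this larger profile, let $Z^-$ collect the channels of weight below $L$. Let $Z$ collect all those of weight at most $D-L$, and let $Z'=\chi(\xi)+G'$ be the last channel.

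Since $D>2L$, a monomial of weight at most $D$ contains at most one factor from $Z'$. If it contains one, the rest has weight below $L$. Every admissible polynomial thus belongs to the space of functions
$$
f=f_0(Z)+Z'\cdot f_1(Z^-),\qquad f_0,f_1\in L^2 .
$$
The noise $G'$ gives $\|f\|\ge\|f_1\|$. The inner product of $f$ with the residual $g-\mathbb E(g\mid Z)$ is $\sum_b\mathbb E[\mathrm{Cov}(g,\chi_b\mid Z)f_{1,b}]$. By Lemma 1(a),
$$
\langle g,M(D)g\rangle\le\langle g,\Psi(\bar\gamma)g\rangle+\sum_b\big\|\mathbb E\big[\mathrm{Cov}(g,\chi_b\mid Z)\mid Z^-\big]\big\|^2. \tag{16}
$$

As $\varepsilon\le u/\Lambda$, the first term is $\langle g,M^{(k)}g\rangle+O(u/\Lambda)$. Split the coordinates of $\chi$ into two groups, of strengths $u\mathcal T(B_k)$ and $u\mathcal T(B')$.

By Jensen's inequality, Eq. (5) and (R2), the first group contributes at most
$$
u\langle g,\Psi'(\bar\gamma)[\mathcal T(B_k)]g\rangle\le\theta u\langle g,B_kg\rangle+O(u^2).
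$$

In the second group $\chi_b\in U_k^\perp$, so $M^{(k)}\chi_b=0$ and
$$
\sum_b\|\mathbb E(\chi_b\mid Z)\|^2=\sum_b\langle\chi_b,\Psi(\bar\gamma)\chi_b\rangle=O(u^2).
$$
We may therefore replace the covariance by $\mathbb E(g\chi_b\mid Z)$, with an $L^2$ error $O(u)$. By Eq. (2), this group contributes
$$
u\big\langle g,\big(\Psi(\gamma(L-1))\circ\mathcal T(B')\big)g\big\rangle+O(u^{3/2}).
$$
The hypothesis for $k-1$ gives $\Psi(\gamma(L-1))\le M^{(k-1)}+o(1)I$. By Eq. (14), the contribution is at most $\theta u\langle g,B'g\rangle+o(u)$.

Altogether, uniformly in $r$ and $D$,
$$
\langle g,(M(D)-M^{(k)})g\rangle\le u\big[\theta\langle g,Bg\rangle+O(1/\Lambda)+o(1)\big].
$$
Taking $\Lambda$ large and then $\varepsilon$ small proves Eq. (15). It applies for $r$ up to $c_0n/(2\ln\Lambda)$, and hence for $D$ up to a positive multiple of $n^{k+1}$. ∎

*Proof of 2.* We prove by induction the stronger statement that, for each $\eta>0$,
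$$
M(D)\ge M^{(k)}-\eta B_k\qquad\text{for some }D=O(n^k). \tag{17}
$$
An overlap matrix that lies below $M^{(k)}$ differs from it by an operator supported on $U_k^\circ$. If it is also sufficiently close to $M^{(k)}$, it therefore dominates $M^{(k)}-\eta B_k$. For $k=0$, apply this remark to $\Phi_d^t(P_{\mathbf 1})$, with $t$ and then $d$ large, and use Eq. (8).

Assume Eq. (17) for some $k<k_*$. Take $A,u_0,\lambda$ from the proof of Lemma 2 at $M^{(k)}$. For a small $\eta'>0$, put
$$
\tilde M=M^{(k)}-\eta'B_k\ge(1-O(\eta'))M^{(k)}.
$$
By (R2), the difference $\Phi(\tilde M)-\tilde M$ is supported and positive definite on $U_k^\circ$. Hence $\Phi_d(\tilde M)\ge\tilde M$ for some finite $d$.

By induction, $M(L-1)\ge M^{(k)}-\eta'B_k/2$ for some $2\le L=O(n^k)$. Linear estimation from the cue also gives
$$
M(L-1)\ge M(1)\ge P_{\mathbf 1}+\frac{\varepsilon}{1+\varepsilon}P_{H^\circ}.
$$
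A convex combination, with a small fixed weight on the second bound, yields $M(L-1)\ge\tilde M+c'\varepsilon A$ for some $c'>0$.

Suppose now that $D\ge L$ and $M(D)\ge\tilde M+uA$, with $u\le u_0$. The profile (7) dominates the one with a jump $\mathcal T(\tilde M)$ at weight $L$ and a jump $u\mathcal T(A)$ at weight $D+1$. Both parts of Lemma 1 and Eq. (10) give
$$
M(D+1+dL)\ge\tilde M+\frac{u\,\tilde M\circ\mathcal T(A)}{1+u|\mathcal T(A)|}\ge\tilde M+(1-O(\eta'))\lambda uA. \tag{18}
$$
For small $\eta'$ the growth factor exceeds one. After $O(n)$ repetitions, $M(D)\ge\tilde M+u_0A$ at a degree $D=O(n^{k+1})$.

Finally, $\Phi_{d'}^t(\tilde M+u_0A)$ lies below $M^{(k+1)}$. It is as close to $M^{(k+1)}$ as desired if we choose first $t$ large, then $\eta'$ small, and then $d'$ large. None of these choices depends on $\varepsilon$. By Eq. (8), these last $t$ steps multiply the degree by a bounded factor. This proves Eq. (17) for $k+1$. ∎

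*Proof of 3.* Repeat the preceding argument for the increasing sequence $M_t$, using $M_{t+1}\ge\Phi(M_t)$ and $d=d'=\infty$. Each step (18) now takes one unit of time. Each of the finitely many plateaus therefore costs a time $O(n)$.

At $M^{(k_*)}$ all modes have rates below one. As in the proof of 1, there is $B$, positive definite on $H^\circ$, with $\Phi'(M^{(k_*)})[B]\le\theta B$. For large $C$ and small $\varepsilon$, the map (6) sends $M^{(k_*)}+C\varepsilon B$ below itself. Monotonicity gives the upper bound. ∎

Say that a feature $g\in H^\circ$ has *degree exponent* $k\ge1$ if, for some constants $c,C>0$ and as $\varepsilon\to0$, the overlap $\langle g,M(D)g\rangle$ tends to zero for $D\le cn^k$ and stays bounded away from zero for $D\ge Cn^k$. Exponent zero means retrieval at bounded degree.

At a regular load, Theorem 2 identifies the exponent as the first $k$ with $M^{(k)}g\ne0$. If there is no such $k$, the overlap tends to zero uniformly in $D$. Intermediate orders of growth cannot occur.

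For the BEG network, let $\psi(s)=\mathbb E[\mathbb E(y\mid\sqrt s\,y+G)^2]$. For $\alpha_K<1$, let $l_*$ be the smallest positive solution of $l=\psi(l/\alpha_K)$, and put $l_*=0$ otherwise. Define
$$
\alpha_*=1+\frac{1-a}{a}\,l_*. \tag{19}
$$

**Corollary 1.** *For the couplings (4) at regular loads, the feature $x$ has degree exponent one if $\alpha_J<1$, and degree exponent two if $1<\alpha_J<\alpha_*$. In both cases the time evolution (6) reaches a nonvanishing retrieval overlap in $O(n)$ steps. If $\alpha_J>\alpha_*$, the retrieval overlap is $O(\varepsilon)$ at all degrees and all times.*

*Proof.* Here $\mathcal T(M)=(m/\alpha_J)\,x\otimes x+(l/\alpha_K)\,y\otimes y$, so $M^{(0)}=P_{\mathbf 1}$. Its modes are $\mathbb Rx$ and $\mathbb Ry$, with rates $1/\alpha_J$ and $1/\alpha_K$. This settles the case $\alpha_J<1$ and the case in which both loads exceed one.

If $\alpha_K<1<\alpha_J$, the iteration defining $M^{(1)}$ preserves $m=0$ and converges to $l=l_*$. The only mode of $M^{(1)}$ is $\mathbb Rx$. Since $x^2=1+\sqrt{(1-a)/a}\;y$, its rate is
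$$
\frac{\langle x^2,M^{(1)}x^2\rangle}{\alpha_J}=\frac{\alpha_*}{\alpha_J}.
$$
Now apply Theorem 2. ∎

Linear estimation gives $\psi(s)\ge s/(1+s)$, and hence $l_*\ge1-\alpha_K$. The region of exponent two thus contains all regular loads with
$$
\alpha_J>1>a\alpha_J+(1-a)\alpha_K .
$$
Its three plateaus have $m=l=0$, then $m=0<l$, and finally $m,l>0$. They are the counterparts of the states $S$, $Q$ and $R$ of Ref. [3]. This region requires unequal loads, whereas the two loads are equal in that work.

**Corollary 2.** *At regular loads, the degree exponents of a $q$-state model are at most $q-1$. For every $q\ge2$, there is a model that attains $q-1$ at all regular loads in some interval.*

*Proof.* The bound is $k_*\le q-1$. For $q=2$ it is attained by the kernel $y\otimes y$ at $\alpha<1$, where $y$ is a unit vector in $H^\circ$.

Suppose $k_*=q-1$ on an interval of loads. By the monotonicity proved in Lemma 3, we can choose an interior point $\alpha_0$ at which all the plateaus are continuous. Since $M^{(k_*)}-M^{(k_*-1)}$ is nonnegative and nonzero, the indicator $h$ of some state satisfies
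$$
\langle h,M^{(k_*-1)}h\rangle<\langle h,M^{(k_*)}h\rangle .
$$
Split this state into two equally likely states, and let $w=\pm1$ on them and $w=0$ elsewhere. Keep the old couplings and add one with kernel $s\,w\otimes w$.

At the old plateau $M^{(k)}$, the only new mode is $\mathbb Rw$, with rate $s^2\langle h,M^{(k)}h\rangle/\alpha$. Choose $s$ so that, at $\alpha_0$, this rate is below one for $k<k_*$ and above one for $k=k_*$. For loads near $\alpha_0$, the new model has the old plateaus followed by one more. The feature $w$ then has exponent $q$ at every regular load near $\alpha_0$. ∎

The first step of this construction gives the BEG network. It therefore has the fewest states for which a degree of order $\ln(1/\varepsilon)$ can be insufficient at a regular load.

## V. Conclusions

For finite-state patterns with Gaussian crosstalk, we obtained the exact large-$N$ performance of polynomial decoders at every fixed degree. For a vanishing cue and almost every load, the degree needed to retrieve a feature, if any suffices, is of the order of an integer power of $\ln(1/\varepsilon)$. The power counts the instabilities that must be passed in succession. Between two consecutive powers, the best polynomial performs exactly as well as a fixed point of the macrodynamics, even when that fixed point is a saddle.

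This gives the fluctuation state of the BEG network a meaning that does not depend on an updating rule. At regular loads with $1<\alpha_J<\alpha_*$, it describes the optimal performance of all polynomials with $\ln(1/\varepsilon)\ll D\ll\ln^2(1/\varepsilon)$.

We have not treated the exceptional loads, cues that vanish as a power of $N$, or the non-Gaussian crosstalk of a network with finite connectivity.
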